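# The Price of Fairness in Estimating Capital Risk Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate a fair estimator of the expected shortfall allocation, in the sense of Bielecki, Cialenco, Pitera and Schmidt, can be. We consider $n$ independent observations of a normal portfolio with $d$ constituents and unknown mean and covariance. The risk level is $\alpha\le1/2$, and errors are measured in the Mahalanobis norm.

We prove an information inequality that holds for every fair estimator at every parameter. It shows that the mean squared error is at least $(\alpha-o(1))d/n$ as $d\to\infty$. For each fixed $n\ge3$, the constant $\alpha$ is sharp over portfolios with bounded Sharpe ratio and condition number. At $\alpha=0.05$ it is more than one hundred times smaller than the constant of the known Gaussian fair estimator.

Such gains must be paid for with extra capital. For $n,d\to\infty$ we find the exact minimax trade-off between extra capital and misallocation over neighbourhoods of a pro-rata rule. The known estimator is asymptotically minimax among fair estimators if and only if the size of the neighbourhood reaches an explicit threshold.

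**Keywords:** capital allocation, fair allocation estimator, expected shortfall, information inequality, shrinkage, Pinsker bound.

## 1 Introduction

A risk measure tells an institution how much capital a portfolio needs. An allocation principle tells it how to divide that capital among desks, positions or clearing members. For expected shortfall (ES) the standard choice is the Euler principle; see [Tas07]. In practice the division is estimated from a sample, whose size may be small compared with the number of constituents.

Pitera and Schmidt [PS18] call a risk estimator unbiased if the position it secures carries zero risk; see also [BiT16]. Bielecki, Cialenco, Pitera and Schmidt [BCPS20] extended this idea to allocations. They call an allocation estimator *fair* if each secured constituent has zero mean under the worst-case measure of the secured portfolio. Their main finite-sample result is that a regression-based estimator $\hat B$ is fair in the Gaussian model.

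Later work treats bias correction under heavy tails [PS22], where mean capital is suggested as an additional criterion. Other work covers coherence of risk estimators [ACJP25], optimal estimation of the aggregated ES [BE24], and backtests of allocations [KCL24]. We know of no earlier lower bound on the error of fair allocation estimators.

In high dimension, shrinkage gives large gains [JS61, Pin80], and restrictions on the bias limit those gains [DS23]. Fairness looks like such a restriction. However, it is imposed under a measure that the estimator itself determines, through the total capital it holds. We show that this leaves room for shrinkage, and we compute how much.

We first prove a finite-sample lower bound on *misallocation*, the part of the error that moves capital between constituents (Theorem 3.1). If a fair estimator holds asymptotically no extra capital, its misallocation cannot be asymptotically smaller than that of $\hat B$, even at a single parameter. We then construct exactly fair shrinkage estimators. With unrestricted capital and fixed $n$, they approach the lower bound $\alpha d/n$ on large, well-conditioned portfolios with bounded Sharpe ratio (Theorem 4.2). Finally, for $n,d\to\infty$, we obtain the minimax constant around a pro-rata rule for each positive capital budget (Theorem 5.1), and we decide when $\hat B$ attains it (Theorem 5.3). All results concern independent Gaussian samples and the Mahalanobis norm.

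The proofs use the finite perturbations of Chapman and Robbins [CR51], the integration by parts behind the van Trees inequality [GL95], and Pinsker's nearly Gaussian prior [Pin80]. Cramér–Rao bounds under selection events appear in [MR19], and our construction is reminiscent of inverse probability weighting [HT52]. The new difficulty is that the worst-case event moves with the unknown parameter. Lemma 3.2 shows that it can move appreciably in only a few directions.

## 2 Fair allocation estimators under normality

Fix $\alpha\in(0,1/2]$, $n\ge3$ and $d\ge2$, and put $p:=d-1$. The letter $C$ denotes constants that depend only on $\alpha$. For an integrable $Y$,
$$
\mathrm{ES}_\alpha(Y)=\max\{\mathbb E[-ZY]:\ 0\le Z\le1/\alpha,\ \mathbb EZ=1\}.\tag{2.1}
$$
If $Y$ is continuous, with $\alpha$-quantile $q_Y$, the maximum is attained at the *worst-case density* $\alpha^{-1}1_{\{Y\le q_Y\}}$.

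Let $\Theta$ be the set of all $\theta=(\mu,\Sigma)$ with $\mu\in\mathbb R^d$ and $\Sigma$ positive definite. Under $\theta$, the future profit and loss vector $X$ and the sample $X^1,\dots,X^n$ are independent with law $\mathcal N(\mu,\Sigma)$. We write $S:=\sum_iX_i$, and we omit $\theta$ from expectations when it is clear.

An *allocation estimator* $\hat A$ is an $\mathbb R^d$-valued function of the sample, integrable under every $\theta$. Its aggregated capital is $R:=\sum_i\hat A_i$. Our lower bounds also allow $\hat A$ to depend on an independent randomisation. Our constructions do not need one.

**Definition 2.1** ([BCPS20, Definition 3.1]). The estimator $\hat A$ is *fair* if $\mathbb E^\theta[Z(X+\hat A)]=0$ for all $\theta\in\Theta$, where $Z$ is the worst-case density of $S+R$ under $\theta$.

### 2.1 Misallocation and excess capital

We use the norm
$$
|x|_\theta^2:=x^\top\Sigma^{-1}x=\sup_{h\ne0}\frac{(h\cdot x)^2}{\operatorname{Var}(h\cdot X)}.
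$$
Applied to an allocation error, it gives the largest standardised error in the charge to a sub-portfolio.

Let $\mu_S$ and $\sigma_S^2$ be the mean and variance of $S$. Put $\beta:=\Sigma\mathbf 1/\sigma_S^2$ and $\xi:=(S-\mu_S)/\sigma_S$. Then
$$
X=\mu+\sigma_S\beta\,\xi+\epsilon,
$$
where $\epsilon$ is centred, independent of $\xi$, and takes values in $\mathcal H:=\{x:\sum_ix_i=0\}$. In the norm $|\cdot|_\theta$, the vector $\sigma_S\beta$ has length one and is orthogonal to $\mathcal H$. Also $\mathbb E|\epsilon|_\theta^2=p$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The true allocation is [BCPS20, Section 2.1]
$$
a=-\mu+\sigma_S\beta\,b,\qquad\text{where}\quad b:=\phi(w_\alpha)/\alpha,\quad w_\alpha:=\Phi^{-1}(\alpha).
$$
For an estimator $\hat A$ define
$$
T:=\frac{R+\mu_S}{\sigma_S},\qquad D:=\hat A+\mu-\sigma_S\beta\,T\in\mathcal H.
$$
Thus $T$ is the standardised aggregated capital. The vector $D$ consists of the transfers between constituents, relative to the correct split of the capital actually held. By orthogonality,
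$$
|\hat A-a|_\theta^2=(T-b)^2+|D|_\theta^2.\tag{2.2}
$$
Moreover, $X+\hat A=\sigma_S\beta(\xi+T)+D+\epsilon$, and $\epsilon$ is independent of $Z$. Hence $\hat A$ is fair if and only if, for all $\theta$,
$$
\mathbb E[Z(\xi+T)]=0\qquad\text{and}\qquad\mathbb E[ZD]=0.\tag{2.3}
$$

**Definition 2.2.** The *misallocation* and the *excess capital* of $\hat A$ at $\theta$ are
$$
M_\theta(\hat A):=\frac np\,\mathbb E^\theta|D|_\theta^2,\qquad K_\theta(\hat A):=\mathbb E^\theta T-b=\frac{\mathbb E^\theta R-\mathrm{ES}_\alpha(S)}{\sigma_S}.
$$

Let $\hat\mu,\hat\mu_S,\hat\sigma_S,\hat\beta$ be the sample versions of $\mu,\mu_S,\sigma_S,\beta$, with normalisation $1/n$. The estimator shown to be fair in [BCPS20, Theorem 3.4] is
$$
\hat B=-\hat\mu+\hat\sigma_S\hat\beta\,b_n,
$$
where the constant $b_n$ solves $\mathrm{ES}_\alpha(S-\hat\mu_S+\hat\sigma_Sb_n)=0$.

Put $\bar\xi:=(\hat\mu_S-\mu_S)/\sigma_S$, $\nu:=\hat\sigma_S/\sigma_S$ and $N^j:=(S^j-\hat\mu_S)/\hat\sigma_S$. Then
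$$
\hat\mu=\mu+\sigma_S\beta\,\bar\xi+\bar\epsilon,\qquad\hat\sigma_S\hat\beta=\sigma_S\beta\,\nu+\tilde\epsilon,\tag{2.4}
$$
with $\bar\epsilon:=\frac1n\sum_j\epsilon^j$ and $\tilde\epsilon:=\frac1n\sum_jN^j\epsilon^j$. Given $S,S^1,\dots,S^n$, these two vectors are independent, centred and normal, each with covariance $\operatorname{Cov}(\epsilon)/n$. For $\hat B$ we get $D=-\bar\epsilon+b_n\tilde\epsilon$, and so
$$
M_\theta(\hat B)=1+b_n^2\qquad\text{for all }\theta.\tag{2.5}
$$

### 2.2 The law of the aggregated capital

Let $\mathcal T$ be the class of integrable random variables $T$ with $\mathrm{ES}_\alpha(\xi+T)=0$, where $\xi$ is standard normal and independent of $T$. By (2.3), the standardised capital of a fair estimator belongs to $\mathcal T$. For $T\in\mathcal T$, let $q$ be the $\alpha$-quantile of $\xi+T$ and put
$$
W:=q-T,\qquad z:=\frac{\Phi(W)}\alpha,\qquad\zeta:=\mathbb Ez^2,\qquad r:=\frac{\mathbb E\phi(W)}\alpha.
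$$
The worst-case density is $Z=\alpha^{-1}1_{\{\xi\le W\}}$, and $z$ is its average over $\xi$. With $\Psi(w):=\phi(w)+w\Phi(w)\ge0$, the equations $\mathbb EZ=1$ and $\mathbb E[Z(\xi+T)]=0$ give
$$
\mathbb E\Phi(W)=\alpha,\qquad q=\mathbb E\Psi(W)/\alpha,\qquad r=-\mathbb E[Z\xi]=\mathbb E[zT].\tag{2.6}
$$
Conversely, every integrable $W$ with $\mathbb E\Phi(W)=\alpha$ arises in this way from $T=\mathbb E\Psi(W)/\alpha-W\in\mathcal T$. The constant $W=w_\alpha$ corresponds to $T=b$.

Define the nonnegative functions
$$
c(w):=\frac1\alpha\int_{w_\alpha}^w(\Phi(x)-\alpha)\,dx,\qquad\ell(w):=\frac1\alpha\int_{w_\alpha}^w(x-w_\alpha)\phi(x)\,dx.
$$

**Lemma 2.3.** For $T\in\mathcal T$ we have $\mathbb ET-b=\mathbb Ec(W)$ and $b-r=\mathbb E\ell(W)$. Moreover,
$$
1\le\zeta\le1/\alpha,\qquad0<r\le b,\qquad(\zeta-1)+(b-r)\le C\,(\mathbb ET-b).
$$

*Proof.* Integration gives $c(w)=\Psi(w)/\alpha-w-b$ and $\alpha\ell(w)=\phi(w_\alpha)-\phi(w)-w_\alpha(\Phi(w)-\alpha)$. Together with (2.6), this yields both identities and the bounds on $r$. The bounds on $\zeta$ follow from $0\le z\le1/\alpha$ and $\mathbb Ez=1$.

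The function $(\Phi(w)/\alpha-1)^2+\ell(w)$ is bounded and is $O((w-w_\alpha)^2)$ near $w_\alpha$. The function $c$ is convex, with $c(w_\alpha)=c'(w_\alpha)=0<c''(w_\alpha)$. Hence the first function is at most $Cc(w)$, and taking expectations gives the last claim. ∎

In particular, $K_\theta\ge0$ for every fair estimator. For $\hat B$ this reads $b_n\mathbb E\nu\ge b$, so $b_n>b$.

## 3 A lower bound for fair allocation estimators

**Theorem 3.1.** Let $\hat A$ be fair and let $\theta\in\Theta$. Let $r$ and $\zeta$ be computed from the law of $T$ under $\theta$. Then, for all $n\ge3$ and $d\ge2$,
$$
M_\theta(\hat A)\ \ge\ \frac{1+r^2}\zeta-C\Big(\frac{\zeta-1}p\Big)^{1/6}-C\Big(\frac{\zeta-1}n\Big)^{1/2},\tag{3.1}
$$
$$
M_\theta(\hat A)\ \ge\ \alpha-Cp^{-1/6},\tag{3.2}
$$
$$
M_\theta(\hat A)\ \ge\ 1+b^2-C\,K_\theta(\hat A)^{1/6}.\tag{3.3}
$$

We show in Section 4 that $b_n\to b$. By (2.5) and (3.3), $\hat B$ therefore has asymptotically the least misallocation, at every parameter, among fair estimators whose excess capital vanishes.

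The proof needs a submodel and a lemma. Fix $\theta$ and a $d\times p$ matrix $\Gamma$ with $\Gamma\Gamma^\top=\operatorname{Cov}(\epsilon)$. Its columns span $\mathcal H$. Since $\Sigma=[\sigma_S\beta,\Gamma][\sigma_S\beta,\Gamma]^\top$, we have $|\Gamma x|_\theta=|x|$, where $|\cdot|$ is the Euclidean norm. For a $p\times2$ matrix $\eta$ with columns $\eta_0,\eta_1$, let $\theta(\eta)\in\Theta$ be the parameter of
$$
X=\mu+\sigma_S\beta\,\xi+\Gamma\big(n^{-1/2}(\eta_0+\eta_1\xi)+G\big),\qquad(\xi,G)\sim\mathcal N(0,I_d).\tag{3.4}
$$

Passing from $\theta=\theta(0)$ to $\theta(\eta)$ adds $n^{-1/2}\Gamma\eta_0$ to $\mu$ and $n^{-1/2}\Gamma\eta_1$ to $\sigma_S\beta$. It leaves $\mu_S$, $\sigma_S$ and $\Gamma$ unchanged. In particular, $\xi$ and $T$ are the same functions of the observations for all $\eta$. Under $\theta(\eta)$ we can write $D=n^{-1/2}\Gamma\Delta(\eta)$, where
$$
\Delta(\eta)=\Delta(0)+\eta_0-\eta_1T,\qquad M_{\theta(\eta)}(\hat A)=\frac1p\,\mathbb E^{\theta(\eta)}|\Delta(\eta)|^2.\tag{3.5}
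$$
The gradient in $\eta$ of the log-likelihood of the sample is the $p\times2$ matrix
$$
U:=n^{-1/2}\sum_{j=1}^nG^j\,(1,\xi^j).
$$

The next lemma replaces the identity that underlies the Cramér–Rao bound.

**Lemma 3.2.** Let $\hat A$ be fair with $M:=M_\theta(\hat A)<\infty$, and write $\Delta=\Delta(0)$. For every unit vector $y=(y_0,y_1)^\top$,
$$
\Big|\frac1p\,\mathbb E^\theta[z\,\Delta\cdot Uy]+y_0-ry_1\Big|\le C(1+\sqrt M)\Big(\frac{\zeta-1}p\Big)^{1/6}.
$$

*Proof.* Let $0<t\le1/6$. For $i\le p$, take the matrix $\eta$ whose $i$th row is $ty^\top$ and whose other rows vanish. Let $\mathbb E_i$, $Z_i$ and $r_i$ refer to the parameter $\theta(\eta)$, and let $\mathbb E$, $Z$ and $r$ refer to $\theta$. The likelihood ratio of the sample is
$$
L_i=\exp(tH_i-t^2J/2),\qquad H_i:=(Uy)_i,\qquad J:=\frac1n\sum_j(y_0+y_1\xi^j)^2.
$$
Given $\xi^1,\dots,\xi^n$, the $H_i$ are independent $\mathcal N(0,J)$ under $\theta$. Consequently the variables $L_i-1$ are centred and mutually orthogonal.

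With $x=\exp(t^2J)$,
$$
\mathbb E[(L_i-1)^4\mid J]=x^6-4x^3+6x-3,\qquad\mathbb E[(L_i-1-tH_i)^2\mid J]=x-1-t^2J.
$$
Both expressions are at most $Ct^4J^2\exp(6t^2J)$. By Jensen's inequality, $\mathbb E\exp(J/4)\le\mathbb E\exp((1+\xi^2)/4)<\infty$. Therefore
$$
\|L_i-1\|_4\le Ct,\qquad\|L_i-1-tH_i\|_2\le Ct^2.\tag{3.6}
$$

We first bound the movement of the worst-case density. The densities $Z$ and $Z_i$ are $1/\alpha$ times indicators of lower level sets of the same variable $\xi+T$. Hence $Z_i-Z$ has constant sign, and
$$
\delta_i:=\mathbb E_i|Z_i-Z|=|\mathbb E_iZ-1|=\big|\mathbb E[(z-1)(L_i-1)]\big|.
$$
Bessel's inequality and (3.6) give $\sum_i\delta_i^2\le Ct^2(\zeta-1)$. Thus
$$
\frac1p\sum_i\delta_i\le Ct\varrho,\qquad\varrho:=\Big(\frac{\zeta-1}p\Big)^{1/2}.\tag{3.7}
$$

Next we use fairness. By (2.3), (2.6) and (3.5), we have $\mathbb E[z\Delta_i]=0$ and $\mathbb E_i[Z_i\Delta_i]=-t(y_0-r_iy_1)$. It follows that
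$$
-t(y_0-r_iy_1)=t\,\mathbb E[zH_i\Delta_i]+\mathbb E[z(L_i-1-tH_i)\Delta_i]+\mathbb E[(Z_i-Z)L_i\Delta_i].\tag{3.8}
$$
The second term on the right is at most $Ct^2\|\Delta_i\|_2$ in absolute value. For the third, the inequality $L^2\le2L+4(L-1)^4$, valid for $L\ge0$, gives
$$
\mathbb E[(Z_i-Z)^2L_i^2]\le C(\delta_i+t^4).
$$
Also,
$$
|r_i-r|\le|\mathbb E_i[(Z_i-Z)\xi]|+|\mathbb E[Z\xi(L_i-1)]|\le C(\sqrt{\delta_i}+t).
$$
Dividing (3.8) by $t$, we obtain
$$
\big|\mathbb E[zH_i\Delta_i]+y_0-ry_1\big|\le C(1+\|\Delta_i\|_2)\big(\sqrt{\delta_i}/t+t\big).
$$

Now average over $i$. By the Cauchy–Schwarz inequality and (3.7), the average of the right side is at most $C(1+\sqrt M)(\sqrt{\varrho/t}+t)$. Since $\varrho\sqrt\alpha\le1$, we may take $t=(\varrho\sqrt\alpha)^{1/3}/6$, which proves the claim. If $\varrho=0$, let $t\to0$ instead. ∎

*Proof of Theorem 3.1.* Write $M=M_\theta(\hat A)$. All three right sides are at most $1+b^2$, so we may assume $M\le1+b^2$.

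For a unit vector $y$, let $Q:=|Uy|^2/p$. This variable is the product of $J$ and an independent $\chi^2_p/p$. Hence $\mathbb EQ=1$ and $\operatorname{Var}Q\le C(1/p+\operatorname{Var}J)$. Since $|z^2-1|\le C|z-1|$,
$$
\mathbb E[z^2Q]=\zeta+\mathbb E[(z^2-1)(Q-1)]\le\zeta+C\big((\zeta-1)(1/p+\operatorname{Var}J)\big)^{1/2}.
$$
The Cauchy–Schwarz inequality gives $p^{-1}|\mathbb E[z\Delta\cdot Uy]|\le(M\,\mathbb E[z^2Q])^{1/2}$. We combine this with Lemma 3.2 and square. As all terms are bounded by $C$, we get
$$
(y_0-ry_1)^2\le M\zeta+C\Big(\frac{\zeta-1}p\Big)^{1/6}+C\big((\zeta-1)\operatorname{Var}J\big)^{1/2}.
$$

For $y=(1,-r)^\top/\sqrt{1+r^2}$ we have $\operatorname{Var}J\le C/n$, and (3.1) follows. For $y=(1,0)^\top$ we have $J=1$, and (3.2) follows from $\zeta\le1/\alpha$. If $K_\theta\le1$, then (3.3) follows from (3.1) and Lemma 2.3. If $K_\theta>1$, it holds once $C\ge1+b^2$. ∎

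## 4 Fair shrinkage estimators

Fix *reference shares* $\beta^0\in\mathbb R^d$ with $\sum_i\beta^0_i=1$. We shrink towards the pro-rata allocation $\beta^0R$. The error of the pro-rata rule is described by
$$
\mathbb E[X\mid S]-\beta^0S=m+g\xi,\qquad m:=\mu-\beta^0\mu_S,\qquad g:=\sigma_S(\beta-\beta^0).
$$
The construction has two further inputs: a number $\lambda\in[0,1)$ and the law of a finitely valued $T^*\in\mathcal T$. We write $W^*,z^*,\zeta^*,r^*$ for the quantities attached to $T^*$ in Section 2.2.

We first realise $T^*$ as a function of the sample. The vector $(N^1,\dots,N^n)$ is uniform on a sphere of dimension $n-2\ge1$ and is independent of $(\xi,\bar\xi,\nu)$. The sample skewness $\frac1n\sum_j(N^j)^3$ is a nonconstant analytic function on this sphere, so it has a continuous law that does not depend on $\theta$. We take $T^*$ to be a step function of the skewness with the prescribed law.

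The aggregated capital is
$$
R:=-\hat\mu_S+\hat\sigma_S\tau,\qquad\tau:=T^*+x_n,\qquad\text{so that}\quad T=-\bar\xi+\nu\tau.\tag{4.1}
$$
Here $x_n$ is the zero of the function $x\mapsto\mathrm{ES}_\alpha(\xi-\bar\xi+\nu(T^*+x))$. This function is continuous. By subadditivity, its difference quotients are at most $\mathrm{ES}_\alpha(\nu)<0$. Hence the zero exists and is unique.

Let $Z$ be the worst-case density of $\xi+T$, and define
$$
u:=\lambda+\gamma_nz^*,\qquad\gamma_n:=\frac{1-\lambda}{\mathbb E[Zz^*]},
$$
$$
v:=\lambda\tau+\gamma_n'z^*,\qquad\gamma_n':=\frac{(1-\lambda)\,\mathbb E[Z\nu\tau]-\mathbb E[Z(1-u)\bar\xi]}{\mathbb E[Z\nu z^*]}.
$$
Both denominators are positive. The constants $x_n,\gamma_n,\gamma_n'$ depend on neither $\theta$ nor $d$. The estimator is
$$
\hat A:=\beta^0R-u\,(\hat\mu-\beta^0\hat\mu_S)+v\,\hat\sigma_S(\hat\beta-\beta^0).\tag{4.2}
$$
For $T^*\equiv b$ we get $u=1$ and $v=\tau=b_n$, so that $\hat A=\hat B$.

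**Proposition 4.1.** The estimator (4.2) is fair. With $k:=(1-u)\bar\xi+\nu(v-\tau)$,
$$
M_\theta(\hat A)=\mathbb E[u^2+v^2]+\frac np\,\mathbb E\big|(1-u)m+kg\big|_\theta^2.\tag{4.3}
$$
Its excess capital depends on neither $\theta$ nor $d$. As $n\to\infty$,
$$
K_\theta(\hat A)\to\mathbb ET^*-b,\qquad x_n\to0,\qquad\gamma_n\to\frac{1-\lambda}{\zeta^*},\qquad\gamma_n'\to\frac{(1-\lambda)r^*}{\zeta^*}.\tag{4.4}
$$

*Proof.* The last two terms of (4.2) lie in $\mathcal H$, so $\sum_i\hat A_i=R$. The first condition in (2.3) holds by the choice of $x_n$.

We have $D=\hat A-\beta^0R+m-gT$. By (2.4),
$$
\hat\mu-\beta^0\hat\mu_S=m+g\bar\xi+\bar\epsilon,\qquad\hat\sigma_S(\hat\beta-\beta^0)=g\nu+\tilde\epsilon.
$$
Substituting these into (4.2) gives
$$
D=(1-u)m+kg-u\bar\epsilon+v\tilde\epsilon.
$$
The constants $\gamma_n$ and $\gamma_n'$ were chosen so that $\mathbb E[Z(1-u)]=\mathbb E[Zk]=0$. The variables $Z,u,v,k$ are functions of $S,S^1,\dots,S^n$. Conditioning on these aggregates yields $\mathbb E[ZD]=0$ and (4.3).

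The law of $T$ depends on neither $\theta$ nor $d$. As $n\to\infty$, we have $\bar\xi\to0$ and $\nu\to1$ in $L^2$. Since ES is Lipschitz on $L^1$, the decreasing function that defines $x_n$ converges pointwise to $x\mapsto-x$. Hence $x_n\to0$ and $T-T^*\to0$ in $L^2$. The $\alpha$-quantile of $\xi+T$ then converges to that of $\xi+T^*$, and so $Z-\alpha^{-1}1_{\{\xi\le W^*\}}\to0$ in $L^2$. The remaining limits follow from (2.6). ∎

Taking $T^*\equiv b$ shows that $b_n\to b$.

### 4.1 Large portfolios and a fixed sample size

For a fixed $\Lambda\ge1$, let $\Theta_\Lambda$ consist of the parameters with $\mu^\top\Sigma^{-1}\mu\le\Lambda$ and with condition number of $\Sigma$ at most $\Lambda$. The first condition bounds the squared Sharpe ratio of every sub-portfolio.

**Theorem 4.2.** For all fixed $n\ge3$ and $\Lambda\ge1$,
$$
\lim_{d\to\infty}\ \inf_{\hat A\text{ fair}}\ \sup_{\theta\in\Theta_\Lambda}\ \frac nd\,\mathbb E^\theta|\hat A-a|_\theta^2=\alpha.
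$$

*Proof.* The lower bound follows from (2.2) and (3.2).

For the upper bound, use (4.2) with $\beta^0=\mathbf 1/d$ and $\lambda=0$. On $\Theta_\Lambda$ we have
$$
\sigma_S^2|\beta^0|_\theta^2=\frac{(\mathbf 1^\top\Sigma\mathbf 1)(\mathbf 1^\top\Sigma^{-1}\mathbf 1)}{d^2}\le\Lambda,\qquad|\mu_S|\le\sigma_S\sqrt\Lambda.
$$
Thus $|m|_\theta\le\sqrt\Lambda+\Lambda$ and $|g|_\theta\le1+\sqrt\Lambda$. By (2.2) and (4.3), for each fixed $T^*$ the normalised error tends to $\mathbb E[u^2+v^2]$, uniformly on $\Theta_\Lambda$. It remains to make this number close to $\alpha$.

Let $E$ be an event of probability $\alpha$ determined by the sample skewness. Let $W^*=w$ on $E$ and $W^*=w'$ on $E^c$, where $(1-\alpha)\Phi(w')=\alpha(1-\Phi(w))$. As $w\to\infty$, we have $w'\to-\infty$ and $z^*\to\alpha^{-1}1_E$.

Write $\tau=\tau_0+(w-w')1_{E^c}$ with a constant $\tau_0$. The density $\alpha^{-1}1_E$ is admissible in (2.1), so $0=\mathrm{ES}_\alpha(\xi+T)\ge-\tau_0\mathbb E\nu$. Hence $\tau_0\ge0$, and
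$$
(w-w')\,\mathbb E[Z\nu1_{E^c}]\le\mathbb E[Z\nu\tau]=-\mathbb E[Z(\xi-\bar\xi)]\le C.\tag{4.5}
$$
The variable $\nu$ is positive and has a fixed law, and $Z$ is bounded. So (4.5) implies
$$
\mathbb E|Z-\alpha^{-1}1_E|=2\,\mathbb E[Z1_{E^c}]\to0.
$$
Consequently $\gamma_n\to\alpha$ and $u\to1_E$. The equality in (4.5) gives $\mathbb E[Z\nu\tau]\to0$. Also $\mathbb E[Z(1-u)\bar\xi]\to0$ and $\mathbb E[Z\nu z^*]\to\mathbb E\nu/\alpha$, so $\gamma_n'\to0$. Therefore $\mathbb E[u^2+v^2]\to\alpha$. ∎

For $\hat B$ the corresponding limit is $1+b_n^2$, which exceeds $105\,\alpha$ when $\alpha=0.05$. On the other hand, the equal split of the aggregated capital of $\hat B$ has $D=m-gT$. Its mean squared error on $\Theta_\Lambda$ stays bounded as $d\to\infty$. Thus the error $\alpha d/n$ in Theorem 4.2 is caused entirely by the requirement of fairness to each constituent.

## 5 Asymptotic minimaxity

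We now limit the excess capital and allow the reference shares to be less accurate. For $s\ge0$, let
$$
\Theta(s):=\Big\{\theta\in\Theta:\ |m+gx|_\theta^2\le s\,\frac pn\,(1+x^2)\ \text{ for all }x\in\mathbb R\Big\}.
$$
On $\Theta(s)$, the line $\beta^0S$ approximates $\mathbb E[X\mid S]$ about as well as a least squares line fitted to $n/s$ observations. The set $\Theta(0)$ is nonempty: take $\mu=0$ and $\Sigma=\beta^0(\beta^0)^\top+\Gamma\Gamma^\top$, where the columns of $\Gamma$ form a basis of $\mathcal H$.

For $T\in\mathcal T$ and $\kappa\in(0,\infty]$ define
$$
F_s(T):=\frac s{1+s}\,(1+\mathbb ET^2)+\frac1{1+s}\cdot\frac{1+r^2}\zeta,
$$
$$
V(s,\kappa):=\inf\{F_s(T):\ T\in\mathcal T,\ \mathbb ET\le b+\kappa\}.
$$
For $s=0$ the first term of $F_s$ is omitted. The choice $T\equiv b$ shows that $V(s,\kappa)\le1+b^2$.

**Theorem 5.1.** Let $s\in[0,\infty)$ and $\kappa\in(0,\infty]$. Let $\mathcal F_\kappa$ be the set of estimators that are fair on $\Theta$ and satisfy $K_\theta\le\kappa$ on $\Theta(s)$. Then, for any reference shares,
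$$
\lim_{\min(n,d)\to\infty}\ \inf_{\hat A\in\mathcal F_\kappa}\ \sup_{\theta\in\Theta(s)}M_\theta(\hat A)=V(s,\kappa).
$$

No relation between $n$ and $d$ is required. The lower bound will use a truncation, which the following lemma removes. For $h>0$, let $V_h(s,\kappa)$ be defined like $V(s,\kappa)$, with $\mathbb ET^2$ replaced by $\mathbb E\min(T^2,h^2)$.

**Lemma 5.2.** If $s>0$, then $V_h(s,\kappa)\uparrow V(s,\kappa)$ as $h\to\infty$.

*Proof.* Clearly $V_h$ increases with $h$ and $V_h\le V$. For each integer $h$, choose a feasible $T^h$ whose value is within $1/h$ of $V_h$. The numbers $\mathbb E\min((T^h)^2,h^2)$ are bounded. Hence $(T^h)$ is tight, and the quantiles $q^h$ are bounded. Along a subsequence, $q^h\to q'$ and $W^h\to W$ in law.

Since $\Phi$ and $\phi$ are bounded and continuous, $\mathbb E\Phi(W)=\alpha$, and $r^h,\zeta^h$ converge to the values attached to $W$. Fatou's lemma gives
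$$
\mathbb E(q'-W)^2\le\liminf_h\mathbb E\min((T^h)^2,h^2),\qquad q:=\frac{\mathbb E\Psi(W)}\alpha\le q',\qquad\mathbb Ec(W)\le\kappa.
$$
Thus $T:=q-W$ is feasible. Because $\mathbb ET>0$ and $q'\ge q$, we have $\mathbb ET^2\le\mathbb E(q'-W)^2$. Hence $F_s(T)\le\lim_hV_h$. ∎

*Proof of Theorem 5.1.* **Upper bound.** Take a feasible $T^*$ with $F_s(T^*)$ close to $V(s,\kappa)$. By the Richter–Tchakaloff theorem [BaT06], the expectations of finitely many integrable functions can be matched by a finitely supported probability law. Apply this to $W^*$ and the functions $\Phi,\Phi^2,\phi,\Psi,w$ and, if $s>0$, $w^2$. We may thus assume that $T^*$ is finitely valued.

Now mix the law of $W^*$ with a small mass at $w_\alpha$. This changes $F_s$ arbitrarily little and, by Lemma 2.3, ensures $\mathbb ET^*<b+\kappa$.

Use (4.2) with $\lambda=s/(1+s)$. By Proposition 4.1, this estimator belongs to $\mathcal F_\kappa$ for large $n$. By (4.3) and homogeneity of the condition defining $\Theta(s)$,
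$$
\sup_{\theta\in\Theta(s)}M_\theta(\hat A)\le\mathbb E\big[u^2+s(1-u)^2+v^2+sk^2\big].
$$
The right side does not depend on $d$. By (4.4), the following three differences tend to zero in $L^2$:
$$
u-\lambda-\frac{(1-\lambda)z^*}{\zeta^*},\qquad v-\lambda T^*-\frac{(1-\lambda)r^*z^*}{\zeta^*},\qquad k-(v-T^*).
$$
Apply the identity $y^2+s(x-y)^2=\lambda x^2+(1+s)(y-\lambda x)^2$ with $(x,y)=(1,u)$ and with $(x,y)=(T^*,v)$. It shows that the right side tends to
$$
\lambda\big(1+\mathbb E(T^*)^2\big)+(1-\lambda)\frac{1+(r^*)^2}{\zeta^*}=F_s(T^*).
$$

**Lower bound.** For $s=0$, apply (3.1) at any point of $\Theta(0)$. Now let $s>0$, fix $s'\in(0,s)$ and $h>0$, and put $\lambda:=s'/(1+s')$. Let $\hat A\in\mathcal F_\kappa$. We may assume that $M_\theta(\hat A)\le1+b^2$ on $\Theta(s)$. All $o(1)$ terms below are uniform over such estimators.

Consider the submodel (3.4) through a point of $\Theta(0)$. In it, $m=n^{-1/2}\Gamma\eta_0$ and $g=n^{-1/2}\Gamma\eta_1$. Therefore $\theta(\eta)\in\Theta(s)$ exactly when $\eta^\top\eta/p\preceq sI_2$.

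Let $\chi$ be a smooth, compactly supported function from symmetric $2\times2$ matrices to $[0,1]$. Choose it to equal one near $s'I_2$ and to vanish outside $\{A:A\preceq sI_2\}$. Give $\eta$ the density
$$
\pi(\eta)\propto\chi(\eta^\top\eta/p)^2\exp\big(-|\eta|^2/(2s')\big).
$$
Under the Gaussian factor alone, the mean of $\chi^2$ tends to one by the law of large numbers. The gradient of $\eta\mapsto\chi(\eta^\top\eta/p)$ is uniformly $O(p^{-1/2})$. Hence
$$
\int|\nabla\log\pi+\eta/s'|^2\,\pi\,d\eta=O(1/p).\tag{5.1}
$$

For the rest of the proof, $\mathbb E$ integrates over both $\eta$ and the observations. We write $\Delta=\Delta(\eta)$, and $z,r,\zeta$ are computed under $\theta(\eta)$.

The matrix $U$ is independent of $\eta$. Given $\xi^1,\dots,\xi^n$, its rows are independent and centred normal, with covariance $\frac1n\sum_j(1,\xi^j)^\top(1,\xi^j)$. It follows that
$$
U^\top U/p\to I_2,\qquad U^\top\eta/p\to0,\qquad\eta^\top\eta/p\to s'I_2\qquad\text{in }L^1.\tag{5.2}
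$$

Let $T_h$ be $T$ truncated to $[-h,h]$. Put $y:=(1,-r)^\top/\zeta$ and $f:=(1,-T_h)^\top$, and define
$$
\Xi_1:=(1-\lambda)\,z\,(U+\eta)y,\qquad\Xi_2:=\lambda\,(U-\eta/s')f,
$$
$$
A_1:=(1-\lambda)\,\mathbb E\frac{1+r^2}\zeta,\qquad A_2:=\lambda\,\mathbb E[1+T_h^2].
$$
The variables $z,y,f$ are bounded, and $\mathbb E[z^2|y|^2\mid\eta]=(1+r^2)/\zeta$. So (5.2) gives
$$
\tfrac1p\mathbb E|\Xi_1|^2=A_1+o(1),\qquad\tfrac1p\mathbb E|\Xi_2|^2=A_2+o(1),\qquad\tfrac1p\mathbb E[\Xi_1\cdot\Xi_2]=o(1).\tag{5.3}
$$

Fairness gives $\mathbb E[z\Delta\mid\eta]=0$. Together with Lemma 3.2, applied at each $\theta(\eta)$ to the vector $y/|y|$, this yields
$$
\tfrac1p\mathbb E[\Delta\cdot\Xi_1]=-A_1+o(1).\tag{5.4}
$$

Next, fix the observations and integrate by parts in $\eta$. The prior is smooth with compact support, and $f$ does not depend on $\eta$. By (3.5),
$$
\mathbb E\big[\Delta\cdot(U+\nabla\log\pi)f\big]=-p\,\mathbb E[1+TT_h]\le-p\,\mathbb E[1+T_h^2].
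$$
Fubini's theorem applies because the integrand on the left is a product of square integrable factors, and $1+TT_h\ge0$. Using (5.1), we get
$$
\tfrac1p\mathbb E[\Delta\cdot\Xi_2]\le-A_2+o(1).\tag{5.5}
$$

Insert (5.3)–(5.5) into the inequality $|\Delta|^2\ge-2\Delta\cdot(\Xi_1+\Xi_2)-|\Xi_1+\Xi_2|^2$. This gives
$$
\sup_{\theta\in\Theta(s)}M_\theta(\hat A)\ge\tfrac1p\mathbb E|\Delta|^2\ge A_1+A_2-o(1)\ge V_h(s',\kappa)-o(1).
$$
The last step holds because the law of $T$ is feasible for every $\eta$ in the support of $\pi$. Take the lower limit as $\min(n,d)\to\infty$, and then let $h\to\infty$ using Lemma 5.2. Finally, $F_{s'}\ge(s'/s)F_s$, so letting $s'\uparrow s$ completes the proof. ∎

### 5.1 When the Gaussian estimator is minimax

By (2.5), $\hat B$ is asymptotically minimax in Theorem 5.1 exactly when $V(s,\kappa)=1+b^2$. Define
$$
\operatorname{gain}(w):=(1+b^2)\Big(\frac{\Phi(w)}\alpha-1\Big)^2+2b\,\ell(w),\qquad\operatorname{cost}(w):=2b\,c(w)+(w-w_\alpha)^2,
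$$
$$
s_\alpha:=\sup_{w\ne w_\alpha}\frac{\operatorname{gain}(w)}{\operatorname{cost}(w)}.
$$
For $w\ne w_\alpha$ we have $0<\operatorname{gain}(w)\le C(w-w_\alpha)^2$, so $0<s_\alpha<\infty$.

**Theorem 5.3.** For every $\kappa\in(0,\infty]$, we have $V(s,\kappa)=1+b^2$ if and only if $s\ge s_\alpha$.

Thus, in the limit of Theorem 5.1, any positive capital budget allows an improvement on $\hat B$ when $s<s_\alpha$, and no budget does when $s\ge s_\alpha$.

*Proof.* Let $T\in\mathcal T$ be square integrable, and put $\bar c:=\mathbb Ec(W)$. The function $(r,\zeta)\mapsto(1+r^2)/\zeta$ is convex. Its tangent plane at $(b,1)$ and Lemma 2.3 give
$$
\frac{1+r^2}\zeta\ge1+b^2-2b(b-r)-(1+b^2)(\zeta-1)=1+b^2-\mathbb E\operatorname{gain}(W).\tag{5.6}
$$
Since $\mathbb ET=b+\bar c$ and $\operatorname{Var}T=\operatorname{Var}W$,
$$
\mathbb ET^2=b^2+\mathbb E\operatorname{cost}(W)+\bar c^{\,2}-(\mathbb EW-w_\alpha)^2.\tag{5.7}
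$$

We claim that $|\mathbb EW-w_\alpha|\le\bar c$. Let $\psi(w):=w-w_\alpha-(\Phi(w)-\alpha)/\phi(w_\alpha)$, so that $\mathbb E\psi(W)=\mathbb EW-w_\alpha$. Both $c+\psi$ and $c-\psi$ vanish at $w_\alpha$, and
$$
(c+\psi)'(w)=\frac{\Phi(w)}\alpha-\frac{\phi(w)}{\phi(w_\alpha)},\qquad(c-\psi)'(w)=\frac{\Phi(w)}\alpha+\frac{\phi(w)}{\phi(w_\alpha)}-2.
$$
The first derivative has the sign of $w-w_\alpha$, because $\Phi/\phi$ is increasing. The second is negative for $w<w_\alpha\le0$. On $[w_\alpha,\infty)$ it starts at zero, increases up to $w=b$, and then decreases to $1/\alpha-2\ge0$. Hence $|\psi|\le c$, which proves the claim.

Combining (5.6), (5.7) and the claim, we obtain
$$
(1+s)\big(F_s(T)-1-b^2\big)\ge\mathbb E\big[s\operatorname{cost}(W)-\operatorname{gain}(W)\big].\tag{5.8}
$$
If $s\ge s_\alpha$, the right side is nonnegative. In that case also $F_s(T)=\infty$ whenever $\mathbb ET^2=\infty$. So $V(s,\kappa)=1+b^2$.

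If $s<s_\alpha$, choose $w$ with $\operatorname{gain}(w)>s\operatorname{cost}(w)$. For small $\vartheta>0$, let
$$
W=\begin{cases}w&\text{with probability }\vartheta,\\[2pt]\Phi^{-1}\Big(\dfrac{\alpha-\vartheta\Phi(w)}{1-\vartheta}\Big)&\text{with probability }1-\vartheta.\end{cases}\tag{5.9}
$$
The second value is $w_\alpha+O(\vartheta)$. The numbers $\bar c$, $\mathbb EW-w_\alpha$, $b-r$ and $\zeta-1$ are all $O(\vartheta)$, so (5.8) is an equality up to $O(\vartheta^2)$. Its right side equals
$$
\vartheta\big(s\operatorname{cost}(w)-\operatorname{gain}(w)\big)+O(\vartheta^2).
$$
For small $\vartheta$ we therefore have $F_s(T)<1+b^2$ and $\bar c\le\kappa$. ∎

## 6 A numerical example

**Example 6.1.** Let $\alpha=0.05$, the level used in [BCPS20]. Then $b\approx2.063$ and $1+b^2\approx5.25$. The ratio $\operatorname{gain}(w)/\operatorname{cost}(w)$ is about $18.05$ at $w=0.5$, and its maximum is numerically about $18.1$. So, for large $n$ and $d$, reference shares as informative as $n/18$ observations already suffice to improve on $\hat B$.

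The table evaluates the law (5.9) with $w=0.5$. The entries are rounded values of the formulas above. The last two columns are the limiting worst-case misallocations guaranteed for (4.2), so they are upper bounds on $V$.

| $\vartheta$ | Extra capital $(\mathbb ET-b)/b$ | $F_0(T)$ | $F_1(T)$ |
|---|---|---|---|
| 0 (the estimator $\hat B$) | 0% | 5.25 | 5.25 |
| 0.005 | 2.8% | 2.70 | 4.11 |
| 0.01 | 5.7% | 1.73 | 3.77 |
| 0.02 | 12.0% | 0.91 | 3.67 |

With accurate reference shares, less than 6% of extra capital divides the misallocation by three, and fairness remains exact.

We end with three comments.

(a) For $\vartheta=0.01$, the estimator holds almost no capital beyond the expected loss on one sample in a hundred. The worst-case measure gives these samples a large weight, and the estimator uses them to offset the shrinkage it applies on the others. Fairness alone does not exclude this behaviour. By (3.3), a tight bound on the excess capital removes the gain from it.

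(b) The estimators (4.2) are fair on all of $\Theta$, but they are tuned to $\beta^0$ and $s$. By (4.3), their misallocation grows as the reference shares become less accurate. We do not claim that they dominate $\hat B$ on all of $\Theta$.

(c) The lower bounds use fairness only at normal laws. They therefore apply, at those laws, to every estimator that is fair in a larger model containing $\Theta$, parametric or not.

## References

[ACJP25] M. Aichele, I. Cialenco, D. Jelito and M. Pitera. Coherent estimation of risk measures. arXiv:2510.05809, 2025.

[BaT06] C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* 134, 2006.

[BCPS20] T. R. Bielecki, I. Cialenco, M. Pitera and T. Schmidt. Fair estimation of capital risk allocation. *Statistics & Risk Modeling* 37, 2020. arXiv:1902.10044.

[BE24] D. Bartl and S. Eckstein. Optimal nonparametric estimation of the expected shortfall risk. arXiv:2405.00357, 2024.

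[BiT16] V. Bignozzi and A. Tsanakas. Parameter uncertainty and residual estimation risk. *J. Risk and Insurance* 83, 2016.

[CR51] D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* 22, 1951.

[DS23] A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51, 2023.

[GL95] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[HT52] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* 47, 1952.

[JS61] W. James and C. Stein. Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* 1, 1961.

[KCL24] T. Koike, C. W. S. Chen and E. M. H. Lin. Forecasting and backtesting gradient allocations of expected shortfall. arXiv:2401.11701, 2024.

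[MR19] E. Meir and T. Routtenberg. Cramér–Rao bound for estimation after model selection and its application to sparse vector estimation. arXiv:1904.06837, 2019.

[Pin80] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16, 1980.

[PS18] M. Pitera and T. Schmidt. Unbiased estimation of risk. *J. Banking & Finance* 91, 2018. arXiv:1603.02615.

[PS22] M. Pitera and T. Schmidt. Estimating and backtesting risk under heavy tails. *Insurance Math. Econom.* 104, 2022. arXiv:2010.09937.

[Tas07] D. Tasche. Capital allocation to business units and sub-portfolios: the Euler principle. arXiv:0708.2542, 2007.
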